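\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[a4paper,margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\frontier}{\textsc{Frontier}}
\newcommand{\E}{\mathbb{E}}

\title{Credibility in Blockchain Mining Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Threshold results for Bitcoin ask whether one miner gains by deviating while the others obey the protocol. We ask whether the others would obey. We study the subgame-perfect equilibria of the immediate-release mining game in which nobody is ever told to open a fork. The results below are for one miner of power $p<1/2$ among infinitesimal ones.

Suppose that blocks are paid at depth $d$ and miners maximize revenue at fixed difficulty. If $p>1/d$, then in \emph{every} such equilibrium a single block of the large miner can displace the latest block of the others, with certainty and at no cost. For fixed $p$ it can displace a run of $d-O(d/\log d)$ of their blocks; for $d=100$ and $p=0.1$, a run of $33$. The threshold up to which some anonymous fork-choice rule is sustainable is exactly $1/d$, and it is $1/(d+1)$ when miners maximize their share of the chain.

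For $d=\infty$ we determine how stubborn a sustainable monotone rule has to be. The length at which a rival branch is guaranteed to replace $b$ blocks must be at least $(1-o(1))\,b\log_{1/p}b$, and we construct a rule that attains this bound. When miners maximize their share, the same law holds for the monotone rules that are anonymous and never move to a shorter branch.
\end{abstract}

\section{Introduction}

The Bitcoin protocol \cite{Nak} asks miners to extend the longest chain, and only their self-interest enforces the request. Kiayias, Koutsoupias, Kyropoulou and Tselekounis \cite{KKKT} modeled this situation as a stochastic game. When blocks are released immediately, they proved that the suggested strategy, \frontier, is a Nash equilibrium if no miner has more than about $36\%$ of the computational power, and they computed that the true threshold is near $42\%$.

In such an equilibrium a fork is deterred by a threat: the other miners will not build on it. A Nash equilibrium does not require that they would want to carry out this threat. For a protocol that is meant to enforce itself, this is half of the question. In this work we show that requiring credible threats changes the answer completely, for \frontier\ and for the usual alternatives to it, and we find what it costs to repair the problem.

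\subsection{Forks and credible threats}

In the game of \cite{KKKT} a block is paid once $d$ blocks have been built on it ($d=100$ for Bitcoin), so a fork is a race to $d+1$ blocks. Suppose that both branches have $d-1$ blocks, that one belongs to a miner of power $p$, and that the other was built by many tiny miners. If the large miner falls one block behind, one more attempt risks a single block and may save about $d$. He will make the attempt if $pd>1$. Nobody has a similar reason and ability to rescue the other branch. A tiny miner is therefore safe on the branch of the large miner and at risk on the other, so everybody joins the large miner.

The large miner has thus already won at this state, and the argument can be repeated one step earlier. The set of his winning states spreads until it contains a fork consisting of a single block that is far behind. He needs no bribe, no commitment and no hidden block.

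\subsection{Our results}

We call a profile \emph{fork-free} if it always tells miners to extend a leaf of the tree. The choice of leaf may depend on the entire history, on identities and on chance. A fork-choice rule is \emph{credible} if newcomers follow it in some fork-free subgame-perfect equilibrium. We count revenue either \emph{per phase} (fixed difficulty) or \emph{per level} (share of the chain, as in \cite{KKKT}). For immediate release, and one miner of power $p<1/2$ among infinitesimal miners, we prove the following.

\begin{itemize}
\item \emph{A small minority reverses blocks for free} (Theorem~\ref{thm:reverse}). With per-phase utilities and $p>1/d$, every fork-free equilibrium lets the large miner replace the last $b$ blocks, if none of them is his, by a single block. This holds for $b=1$ and, for fixed $p$, up to $b=d-O(d/\log d)$. For $d=100$ it holds up to $b=20$ when $p=0.05$, and up to $b=33$ when $p=0.1$.

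\item \emph{The exact threshold} (Theorem~\ref{thm:threshold}). \frontier\ is credible for $p<1/d$ per phase, and for $p<1/(d+1)$ per level. Above these values no anonymous rule is credible. For $d=100$ the threshold is about $1\%$.

\item \emph{A $b\log b$ law} (Theorems~\ref{thm:lower} and~\ref{thm:upper}). Let $d=\infty$, and suppose that a rule always prefers a branch of $F(b)$ or more blocks to a branch of $b$ blocks. Among credible monotone rules, the least possible growth is
\[
F(b)=b\log_{1/p}(b\ln b)+O(b).
\]
Per level, the lower bound also assumes that the rule is anonymous and never moves to a shorter branch. In particular, neither the longest-chain rule, nor a fixed required lead, nor a fixed required ratio is credible for any $p>0$.
\end{itemize}

The first two results extend, with small error terms, to finitely many miners if all but one have power below $p/(4d^3)$. They describe a highly decentralized system with one large participant, and not the present market of several large pools. The rule that attains the $b\log b$ bound, tuned to the total power of the large miners, makes honest mining subgame perfect for any number of them, provided that each is below $1/2$ and some power is held by infinitesimal miners.

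\paragraph{Open problems:} Our negative results use fork-freeness in an essential way. They do not cover protocols that retaliate, by telling miners to orphan the blocks of anybody who helps a fork, and we expect that such protocols can do better. It is also open to find the thresholds when several miners are large, to decide which rules allow deep reversals under per-level utilities, and to extend our positive results to miners who withhold blocks.

\subsection{Related work}

The game, its payment rule and the per-level potential come from \cite{KKKT}. Best responses to obedient opponents were also studied in \cite{ES,SSZ}, and nearly tight bounds on the resulting threshold appear in \cite{SNS}. The optimal strategies in \cite{KKKT,SSZ} already show that a miner with many blocks at stake keeps mining from behind. We study how rational opponents react to this fact.

Kroll, Davey and Felten \cite{KDF} introduced monotone strategies and observed that mining is a coordination game with many Nash equilibria. Biais et al.\ \cite{BBBC} show that longest-chain mining is Markov perfect when the value of a block depends on the number of miners on its branch, and they identify the role of vested interests. Ewerhart \cite{Ewe} shows that it is not subgame perfect with a finite time horizon, and Ebrahimi et al.\ \cite{ERZ} show that it fails when users are sufficiently heterogeneous. Mueller-Frank, Pan and Tamuz \cite{MPT} prove that \emph{inertial mining}, which changes branch only at a large constant lead, is a Nash equilibrium for all powers below $1/2$, even with hidden blocks. Their utility is the long-run fraction of blocks, which does not register the outcome of a single fork. Theorem~\ref{thm:lower} shows that no constant lead is credible when small miners do care about that outcome. Rules that grow more stubborn with depth have been proposed for other reasons, for example by Buterin \cite{But}.

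Attacks of zero net cost are known for a majority miner \cite{Bud,GH}. A minority can recruit others by bribes or fees \cite{Bon,LK,CKWN}, or by committing to mine from behind, as in Miller's feather forks \cite{Mil}. Closest to Theorem~\ref{thm:reverse}, Newman \cite{New} uses backward induction to design bribes under which small miners join an attack in the unique subgame-perfect equilibrium. In our setting the ordinary block rewards suffice. The general idea that behavior spreads from remote states where it is forced is familiar from Frankel and Pauzner \cite{FP}.

\section{The Mining Game and Credible Rules}

The parameters of the game are:
\begin{itemize}
\item the powers $p_1\ge\dots\ge p_n>0$ of miners $1,\dots,n$. We write $p=p_1$, $q=1-p$ and $P=\sum_ip_i\le1$. We always assume $p<1/2$, and we put $p_2=0$ if $n=1$;
\item the remaining power $\omega=1-P$, which belongs to \emph{small miners}. Each of them mines only one block. The game of \cite{KKKT} has $\omega=0$;
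\item the depth $d$, a positive integer or $\infty$.
\end{itemize}
The miners grow a rooted tree. In each phase miner $i$ is drawn with probability $p_i$, and a new small miner with probability $\omega$. The drawn miner attaches a block, labeled by his name, to a node of his choice, and everybody observes it. We do not forbid a miner to mine twice at one level. We write $\ell(z)$ for the level of node $z$, and $w_i(z)$ for the number of blocks of miner $i$ on the path from the root to $z$.

If $d<\infty$, a node is paid as soon as it has a descendant $d$ levels deeper. Nodes that conflict with it are deleted, and mining continues from it or its descendants. If $d=\infty$, a node is paid if from some time on it is an ancestor of all deepest nodes. In both cases the paid nodes form a path.

\begin{definition}[Utilities]
The utility of a small miner is the probability that his block is paid. For miner $i$ we consider two utilities.
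\begin{description}
\item[Per phase:] minus his \emph{loss}, the expected number of his blocks that are never paid.
\item[Per level:] $\limsup_{k\to\infty}(g_k-kp_i)$, where $g_k$ is the expected number of his paid blocks in the first $k$ levels.
\end{description}
\end{definition}

The first measures revenue when blocks are found at a fixed rate. The second is the potential of \cite{KKKT}, and it also rewards a miner for destroying the blocks of others.

\begin{definition}[Equilibrium]
An \emph{equilibrium} is a profile of possibly randomized strategies from which no miner can profitably deviate at any history, before or after a draw. It is \emph{fork-free} if at every history every miner attaches his block to a leaf.
\end{definition}

\begin{definition}[Rules]
A \emph{rule} assigns to every history a leaf, called the \emph{head}. It is \emph{monotone} if a block attached to the head becomes the head, \emph{anonymous} if it ignores the labels, and \emph{forward} if the level of the head never decreases. It is \emph{credible} if there is a fork-free equilibrium in which every miner other than Miner~1 always attaches his first block to the head.
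\end{definition}

Thus miners who already own blocks may choose any branch. By \frontier\ we mean the rule that selects the earliest of the deepest leaves. Both \frontier\ and inertial mining are monotone, anonymous and forward. Our negative results are unchanged if histories include public coin flips. They also apply to the strategic-release game of \cite{KKKT}, for equilibria in which blocks are released at once unless some block is already withheld, since these restrict to equilibria of our game.

\subsection{A sufficient condition for equilibrium}

Both of our positive results use the following lemma. Consider a monotone rule whose head moves only to a newly mined block of higher level. A \emph{round} ends whenever the head moves. It is \emph{irregular} if its first block is not attached to the head. If $v$ is the head at the end of a round, the \emph{round payoff} of miner $i$ is $w_i(v)$ minus the number of blocks he has mined (per phase), or $w_i(v)-p_i\ell(v)$ (per level). Let $J$ be the number of his blocks that enter the path to the head when the round ends. Per phase, we do not count the last block of the round in $J$.

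\begin{lemma}\label{lem:rounds}
Let $\sigma$ be a profile in which small miners always mine on the head, and all miners do so at the start of every round. Suppose that from every history, for every miner $i$ and every strategy of $i$ against $\sigma_{-i}$:
\begin{enumerate}
\item[(a)] each phase ends the round with probability bounded away from $0$, and almost surely the path to the head converges to the path of paid nodes;
\item[(b)] his expected payoff for the current round is no larger than under $\sigma$;
\item[(c)] for some constants $\kappa<1$ and $\gamma>0$, whenever he starts an irregular round, $\E J\le\kappa$ and the first block of the round remains unpaid with probability at least $\gamma$;
\item[(d)] the expected number of times that a block of level at most $k$ enters the path, in later rounds that start with the head at level $k$ or more, is bounded in $k$.
\end{enumerate}
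Then $\sigma$ is an equilibrium.
\end{lemma}

\begin{proof}
Under $\sigma$ all later rounds are regular. So a small miner is surely paid, and the utility of $i$ is his expected payoff for the current round. By (b), it suffices to show that a deviation gains nothing in the later rounds. Let $\pi_\ell$ be the probability that a later round starts at level $\ell$ and is irregular.

Per phase, if $\sum\pi_\ell=\infty$ then the loss is infinite by (c). Otherwise the number of irregular rounds is integrable. Each changes the round payoff by at most $J-1$, and regular rounds do not change it. The expected total change is at most $(\kappa-1)\sum\pi_\ell\le0$.

Per level, restrict the round payoff to the first $k$ levels. By (a), its final value has expectation $g_k-kp_i$, and its expected value after the current round tends to the expected round payoff as $k\to\infty$. A round that starts at level $\ell<k$ changes it by at most $J-p_i$, which contributes at most $(\kappa-1)\pi_\ell$ in expectation. With $C$ the bound in (d), the later rounds contribute at most
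\[
(\kappa-1)\sum_{\ell<k}\pi_\ell+\min\Big\{C,\ \kappa\sum_{\ell\ge k}\pi_\ell\Big\}.
\]
The upper limit of this expression is at most $0$, whether or not $\sum\pi_\ell$ converges.
\end{proof}

\section{The Truncated Game}

In this section $d$ is finite.

\subsection{If \boldmath$p>1/d$, Miner 1 reverses blocks for free}

\begin{theorem}\label{thm:reverse}
Consider per-phase utilities, with $p>1/d$ and $p_2<p/(4d^3)$. Let $j\ge2$ and $r\ge0$ be integers such that $r=0$ or
\[
d-1-jr\ \ge\ \max\{r+1,\ 3p^{1-j}\}.
\]
Suppose that the tree is a path, that Miner~1 owns none of its last $b$ blocks, where $1\le b\le1+(j-1)r$, and that he attaches a block to the node preceding them. In every fork-free equilibrium, these $b$ blocks are then deleted with probability at least $1-d^2p_2$, and the fork costs Miner~1 at most $d^3p_2$ blocks in expectation. For $n=1$ he succeeds with certainty and loses nothing.
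\end{theorem}

For $d=100$ and $j=2$ we may take $r=19$ if $p=0.05$, and $r=32$ if $p=0.1$. For fixed $p$ and large $d$, the choice $j=\lfloor\frac12\log_{1/p}d\rfloor$, $r=\lfloor(d-2)/(j+1)\rfloor$ gives $b=d-O(d/\log d)$.

Fork-free equilibria do exist for $n=1$. Let everybody extend the most recent of the leaves that maximize $w_1$. Then all future blocks are paid, together with as many past blocks of Miner~1 as possible. This rule openly obeys Miner~1. The theorem says that, on the forks it describes, every credible rule does the same.

Fix a fork-free equilibrium, and put $\eta=d^2p_2$ and $\theta=p/(2d)$. Then $2\eta<\theta$ and $\eta d<p/4$. Note that $d\ge3$.

\begin{definition}[Races]
A \emph{race} is a history whose tree is a path followed by two nonempty branches $A$ and $B$, where Miner~1 owns $x\ge1$ blocks of $A$ and no block of $B$. For $c\ge1$ and $1\le b<d$, the pair $(c,b)$ is \emph{won} if, in every race with $x\ge c$ and $|B|=b$, every miner who owns no block of $B$ mines on $A$.
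\end{definition}

The first branch to reach $d+1$ blocks wins. After that the tree is a path and no more blocks are lost, so each miner minimizes the expected number of his blocks in the losing branch. We use two observations.
\begin{enumerate}
\item[(O1)] A miner with blocks in both branches loses at least $1$.
\item[(O2)] Suppose that all miners without a block in $B$ mine on $A$ for as long as $B$ does not grow. Then $A$ wins with $B$ unchanged, unless an owner of $B$ is drawn in the next $d$ phases. This has probability at most $\eta$. So a miner without a block in $B$ loses at most $\eta d<1$.
\end{enumerate}

The first lemma says that even a small chance of a rescue by Miner~1 drives the others to his branch.

\begin{lemma}\label{lem:join}
Let $b<d$. If $A$ wins with probability greater than $\theta$ from every race with $x\ge c$ and $|B|=b+1$, then $(c,b)$ is won.
\end{lemma}

\begin{proof}
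We use backward induction on $|A|$. Take a race with $x\ge c$ and $|B|=b$, and a drawn miner who owns no block of $B$. If he mines on $A$, then either $A$ wins at once or (O2) applies by induction. If he already owns a block of $A$, this is strictly better than mining on $B$, by (O1).

Otherwise he is not Miner~1. Mining on $B$ then leads to a race with $|B|=b+1$, where he loses more than $\theta$. If he mines on $A$, the new block is lost with probability at most $\eta$, and he expects to mine at most $2dp_2\le\eta$ further blocks during the race. So he loses at most $2\eta<\theta$.
\end{proof}

The second lemma shows when Miner~1 attempts the rescue.

\begin{lemma}\label{lem:spread}
The pair $(d-1,d-1)$ is won. If $(c+j,b+1)$ is won, where $c,b,j\ge1$, and either $j=1$ or $c\ge\max\{d-b,3p^{1-j}\}$, then $(c,b)$ is won.
\end{lemma}

\begin{proof}
In each case we verify the hypothesis of Lemma~\ref{lem:join}.

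Let $x\ge d-1$ and $|B|=d$. If $|A|=d$, Miner~1 mines on $A$, so $A$ wins with probability at least $p$. If $|A|=d-1$ and he is drawn, he loses $d-1$ by mining on $B$, and at most $qd<d-1$ by mining on $A$. So $A$ wins with probability at least $p^2>\theta$. This proves the first statement.

Now take a race with $x\ge c$ and $|B|=b+1$. If $j=1$, then by (O1) and (O2) Miner~1 mines on $A$ when drawn. So $A$ wins with probability at least $p(1-\eta)>\theta$.

In the remaining case consider the following strategy of Miner~1. He mines on $A$ while the consecutive draws are his. If he gets $j$ blocks in this way, he returns to the equilibrium and loses at most $\eta d$. If another miner is drawn after $u<j$ of them, he mines on $B$ until the race ends. He then loses $x+u$ if $B$ wins, and at most $d-b-1<x$ if $A$ wins. His expected loss is at most
\[
(1-p^j)x+\sum_{u\ge1}p^u+\eta d\ <\ x-3p+2p+\frac p4 .
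\]
His equilibrium loss is no larger, and it is at least $x\Pr[B\text{ wins}]$. Since $x\le d$, we get $\Pr[A\text{ wins}]>3p/(4d)>\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reverse}]
By Lemma~\ref{lem:spread}, the pair $(d-1-jt,\,d-1-t)$ is won for $t=0,\dots,r$. Starting from the last of these pairs, steps with $j=1$ show that $(1,\,1+(j-1)r)$ is won. If $(1,b+1)$ is won then so is $(2,b+1)$, and hence so is $(1,b)$. Thus $(1,b)$ is won for all $b$ in the stated range, and (O2) completes the proof.
\end{proof}

\subsection{The threshold is \boldmath$1/d$ per phase and $1/(d+1)$ per level}

\begin{theorem}\label{thm:threshold}
Let $Q=\sum_{i\le\min(n,d)}p_i$.
\begin{enumerate}
\item[(i)] \frontier\ is credible per phase if $dQ<1$, and per level if $dQ+p<1$.
\item[(ii)] Let $p_2<p/(4d^3)$. No anonymous rule is credible per phase if $p>1/d$, and none is credible per level if $p>1/(d+1)$.
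\end{enumerate}
\end{theorem}

For $n=1$ we have $Q=p$, and the two parts match.

\begin{proof}
(i) Let each miner extend a deepest leaf whose path contains the most blocks of his own, with ties broken toward the earliest. This profile is fork-free, and a miner without blocks follows \frontier. We apply Lemma~\ref{lem:rounds}. Condition (a) holds because any miner other than $i$ ends the round, and all but the last $d$ nodes of the path to the head are paid. The latter fact also gives (d), with bound $d^2$.

Suppose that $i$ is drawn, and let $V$ be the maximum of $w_i$ over the deepest leaves. Compliance ends the round with $w_i=V+1$, and no other deepest leaf is better. Suppose that he creates a block $y$ that does not increase the height. At most $d$ miners own unpaid blocks on the path to $y$, and he is one of them. With probability at least $1-Q$ the next miner is none of these. That miner extends a deepest leaf other than $y$, and the round ends with $w_i\le V$. In any case it ends with $w_i\le V+d$, not counting the last block. The last block belongs to $i$ with probability at most $p$, and its level does not depend on his choice. So the deviation changes his expected round payoff by at most $dQ-1$ per phase and $dQ+p-1$ per level. This proves (b).

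At the start of a round the head is the only deepest leaf, so the same count gives (c) with $\kappa=dQ$ or $\kappa=dQ+p$. We may take $\gamma=(1-Q)q^d$, since $y$ is deleted if the next miner ignores it and $i$ is not drawn in the following $d$ phases.

(ii) It suffices to find a length such that, when two branches have this length and Miner~1 owns all of one and none of the other, a miner without blocks strictly prefers the branch of Miner~1. Such a miner exists by the bound on $p_2$, and exchanging the labels of the branches contradicts anonymity. Per phase, length $1$ works because $(1,1)$ is won.

Per level we use length $d-1$. In fork-free play, the utility of a miner is a constant plus the expected number of his blocks among the $d+1$ blocks of the winning branch. We go through the relevant races by their lengths $(|A|,|B|)$.
\begin{itemize}
\item At $(d,d)$ Miner~1 mines on $A$.
\item At $(d-1,d)$, where he owns all of $A$, he gets $1$ on $B$ and at least $p(d+1)>1$ on $A$. So $A$ wins with probability at least $p^2$.
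\item At $(d,d-1)$, a miner with $u$ blocks in $A$ and none in $B$ gets $u+1$ on $A$. On $B$ he gets at most $u+p$ if $u\ge1$, and at most $q+p_2<1$ if $u=0$. So $A$ wins with probability at least $1-(d-1)p_2$.
\end{itemize}
At $(d-1,d-1)$, a miner without blocks therefore gets at least $1-(d-1)p_2$ on $A$, and at most $1-p^2+2p_2$ on $B$. Our assumptions give $(d+1)p_2<p^2$, so he strictly prefers $A$.
\end{proof}

\section{The Untruncated Game}

The preceding arguments start from the last step of a race. We now let $d=\infty$ and show that the phenomenon does not depend on truncation. It arises as soon as the rule concedes to a sufficiently long branch. Without some concession of this kind, miners who saw the branches in different orders would never agree.

\begin{definition}
Let $F$ be an integer function with $F(b)>b$. A rule \emph{resolves forks within $F$} if, whenever the tree is a path followed by two branches of lengths $b\ge1$ and $a\ge F(b)$, the head is on the longer branch.
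\end{definition}

\frontier\ has $F(b)=b+1$, and inertial mining has $F(b)=b+I$ for a constant $I$. Both of our bounds lead to the following recurrence.

\begin{lemma}\label{lem:growth}
Let $\lambda>1$. If a strictly increasing sequence of positive integers satisfies $G_{r+1}=G_r+\log_\lambda G_r+O(1)$, then $G_r=r\log_\lambda(r\ln r)+O(r)$.
\end{lemma}

\begin{proof}
We have $r\le G_r=O(r^2)$. Summing the increments gives $G_r=\Theta(r\ln r)$. So the increments equal $\log_\lambda(r\ln r)+O(1)$, and we sum them again.
\end{proof}

\subsection{Lower bound}

\begin{theorem}\label{thm:lower}
Let $d=\infty$ and $n=1$. Suppose that a monotone rule resolves forks within $F$, and that either
\begin{enumerate}
\item[(i)] it is credible per phase, or
\item[(ii)] it is anonymous, forward and credible per level.
\end{enumerate}
Then $F(b)\ge b\log_{1/p}(b\ln b)-O(b)$, where the implied constant may depend on $p$ and $F(1)$.
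\end{theorem}

Fix a fork-free equilibrium in which the small miners follow the rule. Case (ii) has an additional difficulty. Miner~1 profits from destroying blocks, so he might attract the small miners to $A$ and then turn against it. The next lemma rules this out. For a branch $C$ with tip $z$, write $X(C)=w_1(z)-p\,\ell(z)$. If the head is on $C$ and Miner~1 follows the head forever, his per-level utility is $X(C)$.

\begin{lemma}\label{lem:loyal}
In case (ii) there is a constant $x_0=x_0(p)$ such that the following hold for trees with two branches.
\begin{enumerate}
\item[(1)] When the head changes branch, its new branch is paid with probability at least $q-p$.
\item[(2)] From a race with $x\ge x_0$, $|A|>|B|$ and the head on $A$, the branch $A$ is surely paid.
\end{enumerate}
\end{lemma}

\begin{proof}
Call the length of the head's branch minus the length of the other branch the \emph{lead}. A block of a small miner increases the lead by $1$, and a block of Miner~1 decreases it by at most $1$. Since the rule is forward, the head can change branch only when the lead is at most $0$, and the lead then becomes nonnegative.

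Start from any history with nonnegative lead. Let $Z_t$ be the number of draws of small miners minus the number of draws of Miner~1 in the next $t$ phases. Let $\Lambda$ be the last $t\ge0$ with $Z_t\le0$. The lead is at least $Z_t$, so after time $\Lambda$ the head stays on one branch, and that branch is paid. The law of $\Lambda$ depends only on $p$, has an exponential tail, and satisfies $\Pr[\Lambda=0]=q-p$. This proves (1).

For (2), suppose that Miner~1 is drawn. By following the head he can get $X(A)+q$. Suppose that he mines on $B$ instead. The lead is still nonnegative. Count time from this block, and let $\tau\ge0$ be the first time that the head is on $B$. If $\tau$ is finite then $\tau\le\Lambda$. Write $A_t$ for the branch $A$ at time $t$. Until time $\tau$ all small miners mine on it, so $X(A_t)$ is a supermartingale with bounded increments.

Condition on the history at a finite $\tau$, and let $\Lambda'$ be the analogue of $\Lambda$ from then on. Let $\ell$ be the level of the tip of $A_\tau$, and let $k$ be at least the height of the tree. Branch $B$ is now at least as long as $A_\tau$. It contains at most $\tau+1$ blocks of Miner~1, while $A_\tau$ contains at least $x$, and it is paid with probability at least $q-p$. At most $k-\ell$ later blocks are paid in the first $k$ levels. All but $\Lambda'$ of the later blocks of small miners are paid. So the number of blocks of Miner~1 among the next $k-\ell$ paid blocks exceeds the number of his draws in the next $k-\ell$ phases by at most $\Lambda'$. Hence, conditionally,
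\[
g_k-kp\ \le\ X(A_\tau)+\tau+1-(q-p)x+\E\Lambda .
\]
The event that $\tau$ is finite and the height then exceeds $k$ has probability exponentially small in $k$. Stop the supermartingale at $\tau$ or when $A_t$ reaches level $k$, whichever is first, and let $k\to\infty$. The utility of mining on $B$ is at most
\[
X(A)+\E\big[(\Lambda+1+\E\Lambda-(q-p)x)^+\big].
\]
This is less than $X(A)+q$ for all large $x$. So everybody mines on $A$, and the hypotheses of (2) hold again in the next phase.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $j(c)=\max\{1,\lfloor\log_{1/p}c\rfloor\}$ and $G_{r+1}=G_r+j(G_r)$. In each case we choose $b_0$ and $G_0$ so that $F(b_0+r)>G_r$ for all $r\ge0$. Lemma~\ref{lem:growth} then gives the theorem.

\medskip\noindent\emph{Case (i).} In a race with $|A|\ge F(|B|)$, the small miners mine on $A$ for as long as $B$ does not grow. Miner~1 loses nothing by doing the same, and at least $1$ by mining on $B$. So everybody mines on $A$. In particular $(c,b)$ is won if $c\ge F(b)$.

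We claim that if $(c+j,b+1)$ is won for $j=j(c)$, then so is $(c,b)$. Take a race with $x\ge c$ and $|B|=b+1$. Let Miner~1 mine on $A$ while the consecutive draws are his. After $j$ such blocks he returns to the equilibrium and loses nothing. If a small miner is drawn earlier, he follows the head forever, and by monotonicity all his later blocks are paid. His expected loss is at most $(1-p^j)x+\sum_{u=1}^{j-1}p^u$. This is less than $x$: the sum is empty if $j=1$, and otherwise $p^jx\ge1>p/q$. So in equilibrium the tip of $B$ is not surely paid.

Now take a race with $x\ge c$ and $|B|=b$, and use backward induction on $|A|$, starting from $|A|\ge F(b)$. A block attached to $A$ is surely paid. A block attached to $B$ by a small miner is not, and one attached by Miner~1 makes him lose at least $1$. This proves the claim.

Let $b_0=F(1)$ and $G_0=1$. If $F(b_0+r)\le G_r$, then $(G_r,b_0+r)$ is won, and hence so is $(1,b_0)$. But in a race with $|A|=1$ and $|B|=F(1)$ the rule selects $B$, a contradiction.

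\medskip\noindent\emph{Case (ii).} Let $G_0=b_0$ be an integer that is at least $x_0$ and $1/p$. Let $H(c,b)$ be the following statement: at every history with two branches, named in either order so that $|A|\ge c$ and $|B|=b$, the head is on $A$. It is true for $c\ge F(b)$, and $H(b_0,b_0)$ is false by symmetry. Since $G_r\ge b_0+r$, it suffices to show that $H(c+j,b+1)$ implies $H(c,b)$ when $c\ge b\ge b_0$ and $j=j(c)$.

We use backward induction on $a=|A|$, starting from $a\ge F(b)$. Suppose that $a\ge c$ and that the head is on $B$. By anonymity we may assume that Miner~1 owns all of $A$ and none of $B$. A small miner who mines on $A$ moves the head there, by induction, and is surely paid by Lemma~\ref{lem:loyal}(2). So he must also be surely paid when he extends $B$ to a branch $B'$. By Lemma~\ref{lem:loyal}(1), the head then almost surely never moves to $A$. All later small miners extend $B'$, so the value of $X$ on this branch is a supermartingale, and the utility of Miner~1 is at most $X(B')$.

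Let Miner~1 instead mine on $A$ until he has added $j$ blocks or a small miner is drawn, and follow the head afterwards. Note that $X(A)\ge X(B')+qa$. With probability $p^j$ he adds $j$ blocks, the head is on $A$ by $H(c+j,b+1)$, and he gets at least $X(B')+qa$. Otherwise he gets at least $X(B')-p$. His gain is at least $p^jqa-p\ge q-p>0$, a contradiction.
\end{proof}

\subsection{A rule that attains the bound}

Assume $\omega>0$. For a large even integer $K$ define
\[
F(0)=K,\qquad F(b+1)=F(b)+K+\lceil\log_{1/P}F(b)\rceil .
\]
Given the head $v$ and another node $z$, let $a_z$ and $b_z$ be the distances from their last common ancestor to $z$ and to $v$. The rule $R_F$ starts at the root. A new block $y$ becomes the head if it is attached to the head, or if $a_y\ge F(b_y)$. We call the second event a \emph{switch of depth $b_y$}. The rule is monotone, anonymous and forward, and by Lemma~\ref{lem:growth},
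\[
F(b)=b\log_{1/P}(b\ln b)+O(b).
\]

\begin{theorem}\label{thm:upper}
Let $d=\infty$, $\omega>0$ and $p<1/2$, and let $K$ be large in terms of $p$ and $P$. The rule $R_F$ resolves forks within $F$. For each of the two utilities there is an equilibrium in which small miners always follow $R_F$, and all miners do so at the start of every round. Its outcome is a single path, and a fork opened on this path succeeds with probability at most $P^{K-1}$. If $n=1$, the equilibrium can be chosen fork-free, so $R_F$ is credible and Theorem~\ref{thm:lower} is tight.
\end{theorem}

For $n\ge2$ we do not claim that the equilibrium is fork-free after every history. We choose $K$ so that
\[
K>\frac1\omega,\qquad \kappa:=P+3P^{K/2}<1,\qquad \frac1q+\frac{p^{K/2}}{\omega}<2,
\]
and $\lceil\log_{1/P}u\rceil\le u$ for all $u\ge K$. The last condition gives $F(b)\le3F(b-1)$.

The idea is that each move of the head puts every rival branch out of profitable reach.

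\begin{lemma}\label{lem:gap}
At every history, $a_z<F(b_z)$ for all nodes $z$ other than the head. At the start of a round, $a_z\le F(b_z-1)$. When a node enters the path to the head, the head is the deepest node in its subtree.
\end{lemma}

\begin{proof}
We use induction on the history. A new block that does not become the head satisfies the first bound by definition. If the head is extended, every $b_z$ grows by $1$, and the claims follow.

Consider a switch of depth $b$ from $v$ to $y$, with last common ancestor $m$. If $z$ is not a proper descendant of $m$, then $a_z$ is unchanged and $b_z$ grows by at least $1$. Otherwise, let $z\ne y$ leave the old path $t\ge0$ levels below $m$. Its distance from $m$ is less than $t+F(b-t)\le F(b)$. So $y$ is deeper than all other descendants of $m$. For these nodes the new distances satisfy $a_z\le b_z-1\le F(b_z-1)$.
\end{proof}

In particular $R_F$ resolves forks within $F$, and exactly $F(b)$ blocks enter the path in a switch of depth $b$.

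\begin{lemma}\label{lem:cost}
Suppose that small miners follow $R_F$ and that $t$ blocks have been mined in the current round. Let $S=F(b)$ if the round ends with a switch of depth $b$, and $S=0$ if it ends without a switch. Whatever miners $1,\dots,n$ do, $\E S\le3P^{K-t}$.
\end{lemma}

\begin{proof}
Let $T$ be the length of the round. By Lemma~\ref{lem:gap}, a switch of depth $b$ requires
\[
T\ge F(b)-F(b-1)\ge K+\log_{1/P}F(b-1),
\]
and so $S\le3F(b-1)\le3P^{K-T}$. It also requires that no small miner is drawn in phases $t+1,\dots,T$. For $u\ge t$, let $M_u=P^{t-u}$ if no small miner is drawn in phases $t+1,\dots,u$, and $M_u=0$ otherwise. This is a nonnegative martingale with $M_t=1$, and $S\le3P^{K-t}M_T$. Optional stopping gives the result.
\end{proof}

\begin{lemma}\label{lem:safe}
There is $\gamma>0$ such that, if small miners follow $R_F$, then from every history and whatever miners $1,\dots,n$ do, the present head remains on the path to the head forever with probability at least $\gamma$.
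\end{lemma}

\begin{proof}
Let $\gamma$ be the probability that, for every $t$, small miners are drawn in at least $t/K$ of the next $t$ phases. It is positive because $\omega>1/K$. On this event, suppose that the present head $v$ is first removed in phase $t$, by a switch of depth $b$ whose common ancestor is at distance $b'\ge1$ from $v$. Each small miner has raised the level of the head, so $b\ge b'+t/K$ and $F(b)\ge F(b')+t$. By Lemma~\ref{lem:gap} the rival branch has fewer than $F(b')+t$ blocks, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let the small miners follow $R_F$, and consider the game among miners $1,\dots,n$ that ends with the current round and pays the round payoffs. It has perfect information and finitely many moves at each history. Each phase ends it with probability at least $\omega$, and its payoffs grow at most linearly with time. It therefore has a pure subgame-perfect equilibrium $\sigma$: solve its finite truncations by backward induction and take a pointwise limit along a subsequence, as in \cite{FL}. This gives condition (b) of Lemma~\ref{lem:rounds}. We verify the other hypotheses.

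\medskip\noindent\emph{The start of a round, and condition (c).} Suppose that miner $i$ is drawn for one of the first $K/2$ blocks of a round and does not mine on the head. He later ends the round by extending the head with probability at most $P$. By Lemma~\ref{lem:cost}, $\E J\le P+3P^{K/2}=\kappa$, whatever happens next. Compared with extending the head now, his round payoff changes by at most $J-1$ for either utility. So under $\sigma$ everybody mines on the head during the first $K/2$ phases of a round. The same bound and Lemma~\ref{lem:safe} give (c), once (a) is known.

\medskip\noindent\emph{Condition (a).} Let one miner deviate, from a history with $N$ nodes. Only he can prolong a later round during its first $K/2$ phases. So, given the past, the length of each later round is dominated by a fixed random variable of mean at most $1/q+p^{K/2}/\omega<2$. By the law of large numbers there is $\varepsilon>0$ such that, almost surely for all large $t$, the head has level at least $(1/2+\varepsilon)t$ after $t$ phases. The same bound holds for the head one phase later, and for every deepest node. The tree has at most $t+1+N$ nodes, so any two of these paths share at least $2\varepsilon t-N-1$ nodes. Hence the path to the head converges, and its limit is the path of paid nodes.

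\medskip\noindent\emph{Condition (d).} In a round that starts at level $\ell\ge k$, blocks of level at most $k$ enter the path only through a switch of depth $b>\ell-k$, and at most $b$ of them enter. The new path then has $F(b)-b$ blocks of level greater than $\ell$, all descendants of the common ancestor $m$. By Lemma~\ref{lem:gap} they were mined after $m$ last entered the path. So all but $N$ of them were mined after the starting history and while the level of the head was in $[\ell-b,\ell]$. This period consists of at most $b+1$ rounds. The probability of such a switch is therefore at most $\beta_b$, the probability that a sum of $b+1$ independent geometric variables of mean $1/\omega$ is at least $F(b)-b-N$. Since $F(b)/b\to\infty$, the numbers $\beta_b$ decay exponentially. The quantity in (d) is at most $\sum_bb^2\beta_b<\infty$.

\medskip
By Lemma~\ref{lem:rounds}, $\sigma$ is an equilibrium. A fork opened on the path can succeed only within its own round, and only if no small miner is drawn in the next $K-1$ phases. This gives the bound $P^{K-1}$.

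\medskip\noindent\emph{Fork-freeness for $n=1$.} A strategy for the current round is now a \emph{plan}: the list of nodes to which the drawn Miner~1 attaches his consecutive blocks, until he or a small miner ends the round. It suffices to show that at every history some optimal plan begins at a leaf.

No plan without a switch is better than extending the head at once. Suppose that a plan whose $j$th block causes a switch is strictly better. Its advantage over extending the head has the form
\[
p^{j-1}g-1\quad\text{(per level)},\qquad p^{j-1}g-\sum_{u=1}^{j-1}u\,p^{u-1}q\quad\text{(per phase)}.
\]
Here $g>0$ is the round payoff on success, minus the payoff he would have if a small miner extended the head now. Deleting the blocks that are not on the final path reduces $j$ and does not reduce $g$. So we need only consider chains of $j$ blocks attached to an existing node $z$. There are finitely many such plans, and we take a best one.

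If $z$ is on the path to the head, then $g\le j$ per level and $g\le0$ per phase. Since $jp^{j-1}\le1$, the plan has no advantage. So $z$ is off this path. If $z$ has a child, then $j\ge2$ by Lemma~\ref{lem:gap}, and $j-1$ blocks attached to the child cause a switch at the same level. Per phase this does not reduce $g$. Per level it reduces $g$ by at most $1$, and $g>1/p>2$ gives $g-1>pg$. In both cases the new plan is strictly better, a contradiction. Hence $z$ is a leaf.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BBBC} B.~Biais, C.~Bisi\`ere, M.~Bouvard and C.~Casamatta. The blockchain folk theorem. \emph{Review of Financial Studies} 32(5), 2019.
\bibitem{Bon} J.~Bonneau. Why buy when you can rent? \emph{Financial Cryptography Workshops}, 2016.
\bibitem{Bud} E.~Budish. Trust at scale: the economic limits of cryptocurrencies and blockchains. \emph{Quarterly Journal of Economics} 140, 2025.
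\bibitem{But} V.~Buterin. Proof of stake: how I learned to love weak subjectivity. Ethereum blog, 2014.
\bibitem{CKWN} M.~Carlsten, H.~Kalodner, S.~M.~Weinberg and A.~Narayanan. On the instability of Bitcoin without the block reward. \emph{ACM CCS}, 2016.
\bibitem{ERZ} Z.~Ebrahimi, B.~Routledge and A.~Zetlin-Jones. Getting blockchain incentives right. Working paper, 2019.
\bibitem{Ewe} C.~Ewerhart. Finite blockchain games. \emph{Economics Letters} 197, 2020.
\bibitem{ES} I.~Eyal and E.~G.~Sirer. Majority is not enough: Bitcoin mining is vulnerable. \emph{Financial Cryptography}, 2014.
\bibitem{FP} D.~Frankel and A.~Pauzner. Resolving indeterminacy in dynamic settings: the role of shocks. \emph{Quarterly Journal of Economics} 115, 2000.
\bibitem{FL} D.~Fudenberg and D.~Levine. Subgame-perfect equilibria of finite- and infinite-horizon games. \emph{Journal of Economic Theory} 31, 1983.
\bibitem{GH} J.~S.~Gans and H.~Halaburda. ``Zero cost'' majority attacks on permissionless blockchains. arXiv:2308.06568, 2023.
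\bibitem{KKKT} A.~Kiayias, E.~Koutsoupias, M.~Kyropoulou and Y.~Tselekounis. Blockchain mining games. \emph{ACM EC}, 2016. arXiv:1607.02420.
\bibitem{KDF} J.~Kroll, I.~Davey and E.~Felten. The economics of Bitcoin mining, or Bitcoin in the presence of adversaries. \emph{WEIS}, 2013.
\bibitem{LK} K.~Liao and J.~Katz. Incentivizing blockchain forks via whale transactions. \emph{Financial Cryptography Workshops}, 2017.
\bibitem{Mil} A.~Miller. Feather-forks: enforcing a blacklist with sub-50\% hash power. Bitcointalk forum, 2013.
\bibitem{MPT} M.~Mueller-Frank, M.~Pan and O.~Tamuz. Decentralized equilibrium for Bitcoin mining. arXiv:2604.06092, 2026.
\bibitem{Nak} S.~Nakamoto. Bitcoin: a peer-to-peer electronic cash system. 2008.
\bibitem{New} S.~H.~Newman. Decentralization cheapens corruptive majority attacks. arXiv:2310.01546, 2023.
\bibitem{SNS} A.~Sakurai, T.~Nakai and K.~Shudo. Near-tight theoretical bounds for incentive compatibility in Bitcoin mining. arXiv:2607.24415, 2026.
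\bibitem{SSZ} A.~Sapirshtein, Y.~Sompolinsky and A.~Zohar. Optimal selfish mining strategies in Bitcoin. \emph{Financial Cryptography}, 2016.
\end{thebibliography}

\end{document}
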